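# THE EXPONENTIAL COST OF SUFFICIENT DECREASE IN ACTIVE SET METHODS WITH ACCURATE FACE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonmonotone algorithm of Diniz-Ehrhardt, Dostál, Gomes-Ruggiero, Martínez and Santos leaves a face along the chopped gradient, and then accepts points that retain a fraction $\sigma>0$ of the decrease of that step. We ask how few leaving steps suffice when all other choices are made in the best possible way. For every $\sigma\in(0,1]$ we construct a strictly convex quadratic in $n=4m$ nonnegative variables on which every run from the origin makes exactly $2^{m+2}-4$ leaving steps. This assumes that a face is left only when the chopped gradient is at least $\sqrt\kappa$ times as long as the internal gradient, where $\kappa$ is the condition number. With one more variable and a suitable starting point, the same count holds for any prescribed leaving parameter, if faces are explored by Newton steps with projection and backtracking. In contrast, suppose that only strict decrease is required ($\sigma=0$) and that constraints may be added at any time. Then every strictly convex quadratic in $n$ nonnegative variables has a run from the origin with at most $n$ leaving steps, and a randomized rule needs $e^{O(\sqrt n)}$ in expectation.

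*Keywords:* quadratic programming, active set methods, nonmonotone methods, lower bounds

*MSC 2020:* 90C20, 90C60, 65K05

## 1. Introduction

Many methods for minimizing a quadratic subject to bounds alternate between exploring a face and releasing the bounds whose multipliers have the wrong sign. See [2], [8], [10], [11], [13], [17]. The release is a line search along the chopped gradient, and the decrease that it produces is the usual basis of the convergence proof. Monotone methods keep all of this decrease. Diniz-Ehrhardt, Dostál, Gomes-Ruggiero, Martínez and Santos [4] showed that it is enough to keep a fraction $\sigma>0$, and observed a slight practical gain from doing so.

The algorithm of [4] leaves almost everything between two releases to the implementer. It is therefore natural to ask how short its *best* run is, and how the answer depends on $\sigma$.

Exponential lower bounds are known for particular methods on convex problems. They were obtained for Wolfe's method with the minimum-norm rule in [3], and for its linear optimization rule and the Lawson–Hanson algorithm in [7]. Bounds valid for all pivot rules were obtained in [1], [6] for nonconvex problems. These results concern methods that release one constraint at a time. Here all violated constraints are released together, and the next point may be chosen anywhere in the enlarged face, even with knowledge of the solution.

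Our main result is that any positive $\sigma$ can take away all of this freedom. We give strictly convex problems with nonnegativity constraints on which all runs from the origin leave the same $2^{n/4+2}-4$ faces in the same order. We assume that a face is left only when the chopped gradient is at least $\sqrt\kappa$ times as long as the internal gradient. This is the regime in which finite termination for degenerate problems is proved in [5], [8]. For implementations that use Newton steps with projection and backtracking, a modified example removes this assumption.

The cause of the long runs is the required fraction of decrease. If $\sigma=0$, decrease is strict, and constraints may be added at any time, then $n$ leaving steps from the origin always suffice. Moreover, an implementable randomized rule is then subexponential. Since our lower bound depends on $\sigma>0$, it does not settle the question in [1] about arbitrary pivot rules for convex quadratic programs.

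The construction runs a subproblem, erases it and runs it again, as in [3]. Delaying a profitable move by repeatedly resetting it is an idea from the lower bounds for policy iteration [9], [12]. Here the delay is realized by a convex quadratic and works against every implementation. The randomized rule adapts the methods of [14], [15], [16].

Section 2 describes the algorithms. The lower bounds are proved in Section 3 and the upper bounds in Section 4. Section 5 contains conclusions. Exact arithmetic is assumed throughout.

## 2. The algorithm and its runs

We consider the problem

$$\text{minimize } f(x)\ \text{ subject to } x\in\mathbb R^n,\ x\geqslant0, \tag{1}$$

where $f$ is a quadratic whose Hessian $H$ is positive definite, with spectral condition number $\kappa$. The setting of [4] also has upper bounds. These can be added without affecting any iterate, by placing them beyond the initial level set.

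Write $g=-\nabla f$ and let $\|\cdot\|$ be the 2-norm. For $x\geqslant0$ put

$$S(x)=\{i\mid x_i>0\},\qquad V(x)=\{i\mid x_i=0,\ g_i(x)>0\}.$$

The *internal gradient* $g_I(x)$ and the *chopped gradient* $g_C(x)$ agree with $g(x)$ on $S(x)$ and on $V(x)$, respectively, and vanish elsewhere. Their sum $g_P(x)$ vanishes only at the solution $x^*$. We call $x$ *stable* if $g_I(x)=0$. For a set $S$ of variables, $\hat x(S)$ denotes the minimizer of $f$ among all vectors that vanish outside $S$, without sign restrictions.

If $g_C=g_C(x)\ne0$, exact line search along $g_C$ gives

$$\Phi(x)=x+\frac{\|g_C\|^2}{g_C^THg_C}\,g_C,\qquad \Delta(x)\equiv f(x)-f(\Phi(x))=\frac{\|g_C\|^4}{2g_C^THg_C}. \tag{2}$$

For problem (1), the method of [4] reads as follows.

**Algorithm 2.1.** Let $\eta\in(0,1)$, $\sigma\in(0,1]$, $x\geqslant 0$ and $c=f(x)$. Repeat until $g_P(x)=0$.

*Step 1:* If $\|g_C(x)\|>\eta\|g_P(x)\|$, set $c=f(x)-\sigma\Delta(x)$ and replace $x$ by $\Phi(x)$. This is a *leaving iteration*. Otherwise go to Step 2.

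*Step 2:* Choose $z$ vanishing outside $S(x)$ with $f(z)<f(x)$. If $z$ is positive on $S(x)$, replace $x$ by $z$. Otherwise go to Step 3.

*Step 3:* Replace $x$ by any $x'\geqslant0$ with $S(x')\subsetneq S(x)$ and $f(x')\leqslant c$.

As in [4], it is assumed that the iterates do not stay forever in one open face. A run is *monotone* if Step 3 always decreases $f$. Monotone runs are, in particular, runs with $\sigma=1$.

The next scheme records only the points at which faces are left. It also admits the values $\eta=1$ and $\sigma=0$.

**Algorithm 2.2.** Let $\eta\in(0,1]$, $\sigma\in[0,1]$, and let $x^0$ be stable. While $g_P(x^k)\neq0$, choose any $x^{k+1}\geqslant0$ such that

$$S(x^{k+1})\subset S(x^k)\cup V(x^k), \tag{3}$$

$$f(x^{k+1})<f(x^k),\qquad f(x^{k+1})\leqslant f(x^k)-\sigma\Delta(x^k), \tag{4}$$

$$\|g_C(x^{k+1})\|\geqslant\eta\|g_P(x^{k+1})\|. \tag{5}$$

Such a point exists, since the minimizer of $f$ on the closed face defined by (3) is one. If Algorithm 2.1 starts at a stable point, then its leaving iterates, followed by its final point, form a run of Algorithm 2.2. So lower bounds for Algorithm 2.2 apply to Algorithm 2.1. Algorithm 2.2 has the additional freedom of adding constraints directly after a leaving step, without waiting for Step 2 to produce a point outside the open face.

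## 3. Exponentially long runs

Fix $\sigma\in(0,1]$ and $n=4m$. Let $\delta$ be the largest power of $2$ not exceeding $\sigma2^{-Cn}$, where $C$ is a sufficiently large absolute constant. We write $O_*(\alpha)$ for a quantity bounded in norm by $2^{Kn}\alpha$, where $K$ is an absolute constant independent of $C$.

The variables form $m$ *levels* $B_j=\{a_j,p_j,q_j,r_j\}$, and their names also serve as indices. Put $U_j=B_1\cup\dots\cup B_j$ and $U_0=\emptyset$.

The idea is as follows. The variable $a_j$ switches the lower levels on, the pair $p_j,q_j$ switches them off, and $r_j$ switches them on again. The pair gives a large decrease only when both of its members are free. While both are zero, a sign $\chi_{j-1}$ decides which one is released. Every move at a lower level reverses this sign and drives the released variable back to zero. Condition (4) forces such a move as long as one is available.

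Define

$$y_j=\varepsilon_jq_j,\qquad d_j=p_j-q_j,\qquad\text{where } \varepsilon_j=\tfrac12\delta^{4j-2},$$

and the affine functions

$$t_m=1,\quad t_{j-1}=a_j-y_j+r_j,\qquad \chi_0=1,\quad\chi_j=-\chi_{j-1}+2(d_j-y_j+r_j-a_j+1).$$

The vector

$$\xi=(a_m,y_m,r_m,\ \dots,\ a_1,y_1,r_1,\ d_1,\dots,d_m)$$

is an invertible linear image of $x$. To its entries we attach the residuals

$$\begin{aligned}e(a_j)&=a_j-2t_j+1,& e(y_j)&=y_j-4a_j+3,\\ e(r_j)&=r_j-2y_j+1,& e(d_j)&=d_j-\chi_{j-1}-2a_j+2.\end{aligned}$$

Listed in the order of $\xi$, they form a vector $e=M\xi+e^0$. Here $M$ is unit lower triangular, and the entries of $M$ and $e^0$ are integers of modulus at most $4$. The objective function is

$$f(x)=\frac12\sum_{l=1}^n\delta^le_l^2. \tag{6}$$

It is strictly convex. Its coefficients are rational, with encoding length polynomial in $n$ and $\log(1/\sigma)$.

Since $M$ is triangular,

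$$\frac{\partial f}{\partial\xi_l}=\delta^l\big(e_l+O_*(\delta)(1+\|\xi\|)\big). \tag{7}$$

If $a_j$ or $r_j$ has position $l$ in $\xi$, we give it the *weight* $w=\delta^l$. We also put $w(p_j)=w(q_j)=\delta^{3m+j}$. The position of $y_j$ is $l=3(m-j)+2$, and for this $l$ we have $\varepsilon_j\delta^l=\frac12w(q_j)$. Hence every original variable $u$ satisfies

$$\frac{\partial f}{\partial u}=w(u)\big(h_u(\xi)+O_*(\delta)(1+\|\xi\|)\big),\qquad H_{uu}=O_*(w(u)), \tag{8}$$

where $h_{a_j}=e(a_j)$, $h_{r_j}=e(r_j)$, $h_{p_j}=e(d_j)$ and

$$h_{q_j}=\tfrac12e(y_j)-e(d_j)=\tfrac12y_j-d_j+\chi_{j-1}-\tfrac12.$$

The first $3m$ entries of $\xi$ correspond to the *blocks* $\{a_j\}$, $\{p_j,q_j\}$ and $\{r_j\}$. We say that $p_j$ or $q_j$ is *alone* in a set $S$ if it belongs to $S$ and its partner does not. For any set $S$ of variables, define the *model point* $\bar\xi(S)$ by

$$\begin{aligned}&e_l=0\ \text{ if the $l$-th block lies in } S,\qquad \xi_l=0\ \text{ otherwise}\qquad(l\leqslant3m),\\ &e(d_j)=0\ \text{ if } p_j\in S,\qquad d_j=\chi_{j-1}-\tfrac12\ \text{ if $q_j$ is alone},\qquad d_j=0\ \text{ otherwise}.\end{aligned} \tag{9}$$

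The matrix of this system is unit lower triangular with bounded integer entries, so its inverse is $O_*(1)$. Thus $\bar\xi(S)=O_*(1)$, and its entries are multiples of $\frac12$.

We call $S$ *admissible* if, at $\bar\xi(S)$, the first $3m$ entries are nonnegative, $d_j\geqslant0$ whenever $p_j$ is alone, and $d_j\leqslant0$ whenever $q_j$ is alone. The last two conditions say that

$$p_j\text{ alone}\ \Rightarrow\ \chi_{j-1}\geqslant2-2a_j,\qquad q_j\text{ alone}\ \Rightarrow\ \chi_{j-1}\leqslant\tfrac12. \tag{10}$$

For arguments in $\{0,1\}$, each of $2t_j-1$, $4a_j-3$ and $2y_j-1$ is either $1$ or negative. By descending induction on $j$, the model point of an admissible set therefore satisfies

$$t_j\geqslant a_j\geqslant y_j\geqslant r_j,\qquad t_j,a_j,y_j,r_j\in\{0,1\}. \tag{11}$$

The same induction shows that its first $3m$ entries form the indicator vector $\beta(S)$ of the blocks contained in $S$.

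The first two lemmas show that the model points describe all points at which a face can be left.

**Lemma 1.** *Let $x$ vanish outside $S$, and let $|\partial f/\partial u|\leqslant\delta^{n+1}(1+\|\xi\|)$ at $x$ for all $u\in S$. Then $\xi=\bar\xi(S)+O_*(\delta)$, and for every variable $u$,*

$$\frac{\partial f}{\partial u}(x)=w(u)\big(h_u(\bar\xi(S))+O_*(\delta)\big).$$

*If also $x\geqslant0$, then $S$ is admissible.*

Proof. All weights are at least $\delta^n$. So (8) gives $h_u(\xi)=O_*(\delta)(1+\|\xi\|)$ for $u\in S$. Note that $e(y_j)=2(h_{p_j}+h_{q_j})$, and that $|y_j|\leqslant\varepsilon_j|d_j|$ unless both $p_j$ and $q_j$ belong to $S$. Hence $\xi$ satisfies each equation of (9) up to an error $O_*(\delta)(1+\|\xi\|)$, and therefore

$$\xi-\bar\xi(S)=O_*(\delta)(1+\|\xi\|).$$

For large $C$ this gives $\xi=O_*(1)$, and both estimates follow. If $x\geqslant0$, then $\xi$ satisfies the sign conditions in the definition of admissibility. So does $\bar\xi(S)$, since its entries are multiples of $\frac12$. $\square$

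In particular, the estimates of Lemma 1 hold at $\hat x(S)$ for every $S$.

**Lemma 2.** *Let $x\geqslant0$, $a_m>0$ and $\|g_C(x)\|\geqslant\sqrt\kappa\,\|g_I(x)\|$. Then Lemma 1 applies to $x$ with $S=S(x)$, and*

$$f(x)-f(\hat x(S))\leqslant\|g_C(x)\|^2/(2\delta).$$

Proof. We have $\lambda_{\max}(H)\geqslant H_{a_ma_m}\geqslant\delta$. Increasing both $p_m$ and $q_m$ by $1$ changes only the entry $\xi_2=y_m$ of $\xi$. The Rayleigh quotient of this direction gives

$$\lambda_{\min}(H)\leqslant\tfrac12\varepsilon_m^2\sum_l\delta^lM_{l2}^2\leqslant\varepsilon_m^2\delta^2\leqslant\delta^{2n-2}.$$

Thus $\kappa^{-1/2}\leqslant\delta^{n-3/2}$. Every variable other than $a_m$ has weight at most $\delta^3$, so $g_C(x)=O_*(\delta^3)(1+\|\xi\|)$ by (8). It follows that $g_I(x)=O_*(\delta^{n+3/2})(1+\|\xi\|)$, which implies the hypothesis of Lemma 1. Finally,

$$f(x)-f(\hat x(S))\leqslant\frac{\|g_I(x)\|^2}{2\lambda_{\min}(H)}\leqslant\frac{\|g_C(x)\|^2}{2\lambda_{\max}(H)}.\qquad\square$$

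Next we compare the values of $f$ on admissible faces.

**Lemma 3.** *If $S$ and $S'$ are admissible and $\beta(S')$ is lexicographically smaller than $\beta(S)$, then $f(\hat x(S'))>f(\hat x(S))$.*

Proof. Let $x=\hat x(S)$ and $x'=\hat x(S')$. Since $\nabla f(x)^Tx=\nabla f(x')^Tx'=0$,

$$2\big(f(x')-f(x)\big)=\nabla f(x)^Tx'-\nabla f(x')^Tx.$$

We split the right side into the contributions of the blocks. Let $l$ be the first position at which $\beta(S)$ and $\beta(S')$ differ.

A block before position $l$ lies in both sets or in neither. If it lies in both, both gradients vanish on it. If it is a singleton lying in neither, both points vanish on it. If it is a pair lying in neither, its variables are bounded by $|d_j|=O_*(1)$ at each point, and it contributes $O_*(\delta^{3m+1})$.

For the remaining blocks we use the coordinates $\xi$ and (7). The terms in the coordinates $d_j$ are $O_*(\delta^{3m+1})$, and the terms in the other coordinates after position $l$ are $O_*(\delta^{l+1})$. On the $l$-th block, $\nabla f(x)$ vanishes. Moreover, $\bar\xi_l(S)=1$ and $e_l(\bar\xi(S'))=e_l(\bar\xi(S))-1=-1$. So this block contributes $\delta^l(1+O_*(\delta))$. Since $l\leqslant3m$, the total is positive. $\square$

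We now list the faces that every run will visit. Let $\mathcal L_0=(\emptyset)$, and let $\mathcal L_j$ be the concatenation

$$\emptyset;\qquad\{a_j\}\cup\mathcal L_{j-1};\qquad\{a_j,p_j\}\cup U_{j-1};\qquad\{a_j,p_j,q_j\};\qquad B_j\cup\mathcal L_{j-1},$$

where a union with a list is taken term by term. The list $\mathcal L_j$ leads from $\emptyset$ to $U_j$ in $N_j=2N_{j-1}+4$ moves. Thus

$$\mathcal L_m=(S_0,\dots,S_N),\qquad N=2^{m+2}-4.$$

By induction on $m$, each move $S_k\to S_{k+1}$ takes place at some level $i$ in the following sense. At each level $j>i$ the two sets have the same trace, which is either $\{a_j\}$ (a *waiting* level) or $B_j$ (a *complete* level). On $U_i$ the move has one of four types, which also define the *entering variable* $v_k$.

| type | $S_k\cap U_i$ | $S_{k+1}\cap U_i$ | $v_k$ |
|---|---|---|---|
| I | $\emptyset$ | $\{a_i\}$ | $a_i$ |
| II | $\{a_i\}\cup U_{i-1}$ | $\{a_i,p_i\}\cup U_{i-1}$ | $p_i$ |
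| III | $\{a_i,p_i\}\cup U_{i-1}$ | $\{a_i,p_i,q_i\}$ | $q_i$ |
| IV | $\{a_i,p_i,q_i\}$ | $B_i$ | $r_i$ |

Table 1. The four types of moves.

Substitution in (9) gives Table 2. Its first three columns are the data and the others are the resulting values. Here $t\in\{0,1\}$ and $\chi=\pm1$.

| $S\cap B_j$ | $t_j$ | $\chi_{j-1}$ | $t_{j-1}$ | $\chi_j$ | $h_{a_j}$ | $h_{p_j}$ | $h_{q_j}$ | $h_{r_j}$ |
|---|---|---|---|---|---|---|---|---|
| $\emptyset$ | $t$ | $1$ | $0$ | $1$ | $1-2t$ | $1$ | $\frac12$ | $1$ |
| $\{a_j\}$ | $1$ | $\chi$ | $1$ | $-\chi$ | $0$ | $-\chi$ | $\chi-\frac12$ | $1$ |
| $\{a_j,p_j\}$ | $1$ | $1$ | $1$ | $1$ | $0$ | $0$ | $-\frac12$ | $1$ |
| $\{a_j,p_j,q_j\}$ | $1$ | $1$ | $0$ | $-1$ | $0$ | $0$ | $0$ | $-1$ |
| $B_j$ | $1$ | $\chi$ | $1$ | $\chi$ | $0$ | $0$ | $0$ | $0$ |

Table 2. Values at the model point $\bar\xi(S)$.

In both $S_k$ and $S_{k+1}$, the levels above $i$ give $t_i=1$. The levels below $i$ are all empty or all complete, which gives $\chi_{i-1}=1$. So Table 2 covers every level, and we read off three facts.

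(a) Every $S_k$ is admissible.

(b) At $\bar\xi(S_k)$ we have $|h_u|\geqslant\frac12$ for all $u\notin S_k$. The set $V_k=\{u\mid h_u<0\}$ consists of $v_k$ and one variable from each waiting level $j>i$. That variable is $p_j$ if $\chi_{j-1}=1$, and $q_j$ if $\chi_{j-1}=-1$.

(c) The move reverses $\chi_i$: from $1$ to $-1$ in types I and III, and from $-1$ to $1$ in types II and IV.

Put $w_k=w(v_k)$. All other members of $V_k$ have weight at most $\delta w_k$. The next lemma says that only one face offers a decrease of order $w_k$.

**Lemma 4.** *Let $k<N$, and let $S\subset S_k\cup V_k$ be admissible with $f(\hat x(S))\leqslant f(\hat x(S_k))$. Then either $S=S_{k+1}$ or*

$$f(\hat x(S_k))-f(\hat x(S))=O_*(\delta w_k).$$

Proof. Suppose first that $v_k\notin S$. By convexity,

$$f(\hat x(S_k))-f(\hat x(S))\leqslant\sum_{u\in S\setminus S_k}g_u(\hat x(S_k))\,\hat x_u(S).$$

Each $u$ in the sum belongs to a waiting level and is alone in $S$. By Lemma 1, the first factor is $O_*(\delta w_k)$ and the second is $O_*(1)$. This gives the second alternative.

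Now let $v_k\in S$. At most one block lies in $S_k\cup V_k$ but not in $S_k$, namely the block of $v_k$ in types I, III and IV. Call it the new block. By Lemma 3, $S$ contains every block of $S_k$ that precedes the new block. If $S$ contains no new block, it contains all blocks of $S_k$. In either case $S$ contains all blocks of $S_k$ above level $i$. In types I, II and IV it also follows that $S\cap U_i=S_{k+1}\cap U_i$.

In type III we have $a_i,q_i\in S$. If $p_i\notin S$, then $U_{i-1}\subset S$. So $\chi_{i-1}=1$ while $q_i$ is alone, contrary to (10). Thus $S\cap B_i=\{a_i,p_i,q_i\}$ and $t_{i-1}=0$. By (11), $S$ contains no block below level $i$. Starting from $\chi_0=1$, condition (10) and the first row of Table 2 show successively that the levels $1,\dots,i-1$ are empty. Hence $S\cap U_i=S_{k+1}\cap U_i$ in this case too.

By (c), $\chi_i$ has opposite values for $S$ and $S_k$. Let $j>i$, and assume that the same is true of $\chi_{j-1}$. If level $j$ is complete in $S_k$, it is complete in $S$. If it is waiting, its member of $V_k$ could belong to $S$ only alone. By (b), this would be $p_j$ with $\chi_{j-1}=-1$, or $q_j$ with $\chi_{j-1}=1$, and both are excluded by (10). So $S\cap B_j=S_k\cap B_j$, and Table 2 shows that $\chi_j$ also has opposite values for the two sets. Induction on $j$ gives $S=S_{k+1}$. $\square$

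We can now prove the main result.

**Theorem 1.** *Let $\sigma\in(0,1]$ and $n=4m$, and let $f$ be given by (6). If $\eta^2\geqslant\kappa/(\kappa+1)$, then every run of Algorithm 2.2 from $x^0=0$ has exactly $2^{m+2}-4$ iterations, and $S(x^k)=S_k$ for all $k$. In particular, for such $\eta<1$, every run of Algorithm 2.1 from the origin has exactly $2^{m+2}-4$ leaving iterations.*

Proof. By (5) and the assumption on $\eta$, all iterates satisfy $\|g_C\|\geqslant\sqrt\kappa\,\|g_I\|$. By Lemma 1 and (b), $V(0)=\{a_m\}$. So convexity gives $f(x)\geqslant f(0)$ for all feasible $x$ with $a_m=0$. Hence Lemma 2 applies to every $x^k$ with $k\geqslant1$, and Lemma 1 applies to all iterates.

Suppose that $S(x^k)=S_k$ with $k<N$. By Lemma 1 and (b), $V(x^k)=V_k\neq\emptyset$, so the run continues. Moreover, $\|g_C(x^k)\|\geqslant w_k/4$ and $g_C(x^k)=O_*(w_k)$. From (2) and (8),

$$\Delta(x^k)\geqslant\frac{\|g_C(x^k)\|^2}{2\sum_{u\in V_k}H_{uu}}\geqslant2^{-Kn}w_k \tag{12}$$

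for an absolute constant $K$. We also have

$$f(x^k)-f(\hat x(S_k))=O_*(\delta w_k). \tag{13}$$

Indeed, for $k=0$ the left side is zero. For $k\geqslant1$ we have $w_k\leqslant\delta^3$, and (13) follows from Lemma 2.

The set $S=S(x^{k+1})$ is admissible by Lemma 1 and lies in $S_k\cup V_k$ by (3). From (4), (12) and (13),

$$f(\hat x(S))\leqslant f(x^{k+1})\leqslant f(\hat x(S_k))-\big(\sigma2^{-Kn}-O_*(\delta)\big)w_k.$$

Since $\delta\leqslant\sigma2^{-Cn}$ with $C$ large, Lemma 4 applies and its second alternative is impossible. Thus $S=S_{k+1}$.

Finally, $S_N$ contains all variables. So $g_C(x^N)=0$, and (5) gives $g_P(x^N)=0$. $\square$

The case $\eta=\sigma=1$ covers every method that takes the step (2) from a stable point and then descends, in any way, to a stable point of the resulting closed face. Examples are Polyak's method [17] and the method of [13] with its projected gradient update. Degeneracy plays no role, since the solution of our problem is interior.

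The condition number of (6) is exponentially large, so Theorem 1 requires $\eta$ to be very close to $1$. This requirement can be removed for the Cholesky procedure of [4] combined with projection and backtracking. Call a run of Algorithm 2.1 a *projected Newton run* if Step 2 always takes $z=\hat x(S(x))$, and Step 3 always takes the projection of $x+\lambda(z-x)$ onto the feasible set for some $\lambda\in(0,1]$. The rule for choosing $\lambda$ is arbitrary, subject to the conditions of Step 3.

**Theorem 2.** *For every $\eta\in(0,1)$, $\sigma\in(0,1]$ and $m\geqslant1$, there are a problem (1) with $4m+1$ variables and a starting point for which every projected Newton run has exactly $2^{m+2}-4$ leaving iterations.*

Proof. We add a variable $\zeta$ whose derivative blocks Step 1 until the face problem is almost solved. With $f$ as in (6) and $\mathbf 1$ the vector of ones, put

$$F(x,\zeta)=f(x)+\tfrac12\theta\rho^2,\qquad\rho=R+\mathbf 1^Tx-\omega\zeta.$$

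Here $\theta=\delta^{n+1}$, $R>\max_S|\mathbf 1^T\hat x(S)|$, and $\omega>0$ will be large. We start at the stable point $(0,R/\omega)$.

The Newton point of the support $S\cup\{\zeta\}$ has $x=\hat x(S)$ and $\rho=0$, so its last coordinate is positive. Therefore $\zeta$ stays positive throughout the run.

Let $L=\|H+\theta\mathbf 1\mathbf 1^T\|$, and let $G$ be the vector of derivatives $\partial F/\partial u$, $u\in S(x)$. We claim that

$$\|G\|\leqslant2L\rho \tag{14}$$

at all iterates. Both sides vanish initially. Step 1 adds $\alpha g_C\geqslant0$ to $x$, with $\alpha\geqslant1/L$. This increases $\rho$ by at least $\alpha\|g_C\|$, and increases $\|G\|$ by at most $\|g_C\|+L\alpha\|g_C\|\leqslant2L\alpha\|g_C\|$. A step of length $\lambda\leqslant1$ towards the Newton point multiplies both $G$ and $\rho$ by $1-\lambda$. The projection then adds a vector $s\geqslant0$ to $x$. This increases $\rho$ by at least $\|s\|$ and $\|G\|$ by at most $L\|s\|$. So (14) is proved.

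In particular, $\rho\geqslant0$. At a leaving iterate, and at the final point, we thus have

$$\eta\theta\omega\rho\leqslant\eta\|g_P\|\leqslant\|g_C\|\leqslant\|\nabla f(x)\|.$$

The right side is bounded independently of $\omega$, because $f(x)\leqslant F(x,\zeta)\leqslant f(0)$. Hence $\rho$ and $G$ tend to zero uniformly at these points as $\omega\to\infty$. Choose $\omega$ so large that, at all of them, the quantities

$$\max_{u\in S(x)}\Big|\frac{\partial f}{\partial u}\Big|,\qquad\|\nabla_xF-\nabla f\|,\qquad F(x,\zeta)-f(\hat x(S(x)))$$

are at most $\delta^{n+1}$.

Then Lemma 1 applies at these points. If $S(x)=S_k$, the released set is again $V_k$. Estimate (12) persists, because the diagonal entries $H_{uu}$ have increased only by $\theta\leqslant w_k$. Estimate (13) holds with $F(x,\zeta)$ in place of $f(x^k)$. Since $f\leqslant F$, the induction in the proof of Theorem 1 shows that the successive sets $S(x)$ at these points are $S_0,\dots,S_N$. A point with $S(x)=S_N$ has $g_C=0$, so it is the final point. $\square$

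## 4. Short runs

We return to an arbitrary problem (1) and let $\sigma=0$. Stable points satisfy (5) for every $\eta$. So any sequence of stable points that satisfies (3), decreases $f$ strictly and ends at $x^*$ is a run of Algorithm 2.2.

The first result is a form of the elementary fact that a boundary point nearest to an interior point of a polyhedron lies in the relative interior of a facet.

**Theorem 3.** *For every problem (1) and every $\eta\in(0,1]$, Algorithm 2.2 with $\sigma=0$ has a run from the origin with $|S(x^*)|\leqslant n$ iterations. The same sequence is a run for all $\sigma>0$ below a bound that depends on the problem.*

Proof. Let $x\neq0$ be stable. The stable points whose support is a proper subset of $S(x)$ form a finite set containing the origin. Let $x'$ minimize $f$ on this set. Since $f(x)<f(x')$, convexity gives an index $j\in S(x)\cap V(x')$.

The minimizer of $f$ among feasible points supported in $S(x')\cup\{j\}$ is stable and has a smaller value than $x'$. By the choice of $x'$, its support is $S(x)$. Thus $S(x)=S(x')\cup\{j\}$, and $x'\to x$ is a valid iteration.

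Applying this repeatedly, backwards from $x^*$, gives the run. It has finitely many strict decreases, so (4) also holds for small $\sigma>0$. $\square$

On our examples, a short run can be realized within Algorithm 2.1 itself. This gives an exponential separation between the algorithm of [4] and its monotone counterpart.

**Theorem 4.** *Let $f$ be the function (6) constructed for $\sigma=1$, and let $\kappa/(\kappa+1)\leqslant\eta^2<1$. Every monotone run of Algorithm 2.1 from the origin has $2^{n/4+2}-4$ leaving iterations. For all sufficiently small $\sigma>0$, Algorithm 2.1 has a run from the origin on the same problem with $n$ leaving iterations.*

Proof. The first statement is contained in Theorem 1. For the second, we add the variables one at a time, in the order $a_m,p_m,q_m,r_m,a_{m-1},\dots,r_1$. Every set $S$ so obtained is covered by Table 2, and $\hat x(S)$ is positive on $S$ by Lemma 1.

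Let $x$ be a leaving iterate with such a support $S$, and let $S'$ be the next set. By Lemmas 1 and 2 and Table 2, $V(x)$ equals

$$\{a_i\},\qquad\{p_i,a_{i-1}\},\qquad\{q_i,a_{i-1}\}\qquad\text{or}\qquad\{r_i\},$$

according to the variable that comes next. For $i=1$, the variable $a_{i-1}$ is omitted.

If $V(x)$ is a singleton, then $\Phi(x)$ has support $S'$. Unless $\Phi(x)$ is already a leaving iterate or the solution, Step 2 can move to $\hat x(S')$.

Otherwise $\Phi(x)$ has support $S''=S'\cup\{a_{i-1}\}$. This set is not admissible: either $p_i$ is alone with $\chi_{i-1}=-1$, or $t_{i-1}=0$. By Lemmas 1 and 2, the test of Step 1 fails at $\Phi(x)$, and $z=\hat x(S'')$ is infeasible. With this $z$ we reach Step 3, where we choose $\hat x(S')$. This is allowed for small $\sigma$, because $f(\hat x(S'))<f(\hat x(S))\leqslant f(x)$. $\square$

The run in Theorem 3 is built from the solution. We finish with a rule that needs no such knowledge. It follows the random facet methods of [14], [15], [16]. The random choice is made before the candidates are collected, so that the method never has to return to an earlier point.

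Let $x$ be stable and $j\in V(x)$. A *pivot on $j$* first minimizes $f$ along the $j$-th coordinate. It then moves towards $\hat x(S(x))$ as far as feasibility permits, and repeats this until $x$ is stable. A pivot solves at most $n+1$ linear systems and is an iteration of Algorithm 2.2 with $\sigma=0$.

Let $Z$ and $W$ be disjoint index sets, and let the current stable point $x$ vanish on $Z$. We say that $(Z,W)$ is *finished* if $V(x)\subset Z$ or if $x$ has a zero outside $Z\cup W$.

**Algorithm 4.1.** The procedure $\mathrm{Descend}(Z,W)$ repeats the following steps. It returns as soon as $(Z,W)$ is finished, which is checked at entry, after each inner call and after each pivot.

*Step 1:* Draw $\nu$ uniformly from $\{1,\dots,\lceil|W|/2\rceil\}$. Let $Q$ be the list of the zeros of $x$ in $W$. While $|Q|<\nu$, call $\mathrm{Descend}(Z,Q)$ and then append to $Q$ the zeros of $x$ in $W\setminus Q$. Indices inserted together are taken in increasing order.

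*Step 2:* Let $j$ be the $\nu$-th entry of $Q$. Call $\mathrm{Descend}(Z\cup\{j\},W\setminus\{j\})$.

*Step 3:* Pivot on $j$.

**Theorem 5.** *For every problem (1) and every stable starting point, $\mathrm{Descend}(\emptyset,\{1,\dots,n\})$ produces a run of Algorithm 2.2 with $\sigma=0$. It uses polynomially many arithmetic operations per iteration, and its expected number of iterations is at most $n^{1+\log_2n}e^{10\sqrt n}$.*

Proof. If an inner call in Step 1 returns while $(Z,W)$ is unfinished, then $x$ has a zero in $W\setminus Q$. So $Q$ grows, and $x_j=0$ at the start of Step 2. If Step 3 is reached, then $V(x)\subset Z\cup\{j\}$ and $V(x)\not\subset Z$, so $j\in V(x)$. Thus the steps are well defined.

Inner calls have a smaller second argument, and there are finitely many stable points. Hence every call returns, and the outermost one returns at $x^*$. An inner call of Step 1 is unfinished at entry, and an inner call of Step 2 that is finished at entry is followed by a pivot. So only $O(n)$ calls and returns occur between two pivots.

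For a fixed problem, let $T(\mu)$ be the largest expected number of pivots of a call with $|W|\leqslant\mu$. Then $T(0)=0$. Fix $\mu\geqslant1$ and put $E=\mu\,(T(\lfloor\mu/2\rfloor)+1)$. In one round, Steps 1 and 3 together cost at most $E$ pivots in expectation.

Let $\varphi_j$ be the minimum of $f$ over the feasible points that vanish on $Z\cup\{j\}$. Call $j\in W$ *live* if $\varphi_j\leqslant f(x)$. Every zero of $x$ in $W$ is live, and the set of live indices can only shrink. Let $\tau(k)$ be the largest expected cost of a call with $|W|\leqslant\mu$ and at most $k$ live indices. Then $\tau(0)=0$.

Consider an unfinished call with exactly $k\geqslant1$ live indices. In its first round, Step 2 costs at most $\tau(k-1)$. Imagine Step 1 executed with the largest possible value of $\nu$, using inner random choices independent of the actual $\nu$. Keep at most the first $\lceil|W|/2\rceil$ entries of the resulting list. All of them were live at entry. The actual Step 1 is an initial part of this execution, and it either selects the $\nu$-th entry or finishes the call.

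Rank these entries by nonincreasing $\varphi_j$. Each rank is selected with probability at most $2/k$. Suppose that the entry $j$ of rank $i$ is selected and Step 3 is reached. Then $f(x)=\varphi_j$ before the pivot, so the entries of ranks $1,\dots,i$ are no longer live after it. The later rounds form a new call with at most $k-i$ live indices. Therefore

$$\tau(k)\leqslant E+\tau(k-1)+\frac2k\sum_{i=0}^{k-1}\tau(i).$$

The numbers $P(k)=\sum_i\binom ki2^i/i!$ satisfy

$$P(0)=1,\qquad P(k)=P(k-1)+\frac2k\sum_{i=0}^{k-1}P(i).$$

By induction, $\tau(k)\leqslant E(P(k)-1)/2$. Also $P(k)\leqslant\sum_i(2k)^i/(i!)^2\leqslant e^{2\sqrt{2k}}$. Hence

$$T(\mu)+1\leqslant\mu\,e^{2\sqrt{2\mu}}\big(T(\lfloor\mu/2\rfloor)+1\big).$$

Iterating from $\mu=n$ gives the bound, since $2\sqrt2/(1-2^{-1/2})<10$. $\square$

## 5. Conclusions

The parameter $\sigma$ of [4] secures convergence, but it also decides whether a short run exists. For strictly convex problems with nonnegativity constraints, the shortest run of Algorithm 2.2 from the origin has at most $n$ iterations when $\sigma=0$. For each fixed $\sigma>0$ it is exponentially long in the worst case, provided that $\eta^2\geqslant\kappa/(\kappa+1)$. In that regime, no improvement of the inner solver or of the projection step can give a subexponential bound in terms of $n$ alone.

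For fixed parameters, such as the values $\eta=0.9$ and $\sigma=0.1$ used in [4], we have proved the exponential bound only for projected Newton runs. We do not know whether it holds for the conjugate gradient implementation of [4], or for all runs when $\eta$ is fixed. The upper bounds of Theorems 3 and 5 are proved for one-sided constraints only. With two-sided bounds, a leaving step can itself activate a constraint, and the length of the shortest runs for $\sigma=0$ remains to be determined.

## References

[1] *E. Bach, Y. Disser, S. Huiberts and N. Mosis*: An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648.

[2] *R. H. Bielschowsky, A. Friedlander, F. A. M. Gomes, J. M. Martínez and M. Raydan*: An adaptive algorithm for bound constrained quadratic minimization. Investigación Oper. *7* (1997), 67–102.

[3] *J. A. De Loera, J. Haddock and L. Rademacher*: The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. SIAM J. Comput. *49* (2020), 157–169.

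[4] *M. A. Diniz-Ehrhardt, Z. Dostál, M. A. Gomes-Ruggiero, J. M. Martínez and S. A. Santos*: Nonmonotone strategy for minimization of quadratics with simple constraints. Appl. Math. *46* (2001), 321–338.

[5] *D. di Serafino, G. Toraldo, M. Viola and J. Barlow*: A two-phase gradient method for quadratic programming problems with a single linear constraint and bounds on the variables. SIAM J. Optim. *28* (2018), 2809–2838.

[6] *Y. Disser, N. Mosis*: An unconditional lower bound for the active-set method on the hypercube. arXiv:2502.18019.

[7] *Y. Disser, N. Mosis*: Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680.

[8] *Z. Dostál*: Box constrained quadratic programming with proportioning and projections. SIAM J. Optim. *7* (1997), 871–887.

[9] *J. Fearnley*: Exponential lower bounds for policy iteration. In: Proc. ICALP 2010, Part II, pp. 551–562.

[10] *A. Friedlander, J. M. Martínez*: On the numerical solution of bound constrained optimization problems. RAIRO Rech. Opér. *23* (1989), 319–341.

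[11] *A. Friedlander, J. M. Martínez*: On the maximization of a concave quadratic function with box constraints. SIAM J. Optim. *4* (1994), 177–192.

[12] *O. Friedmann*: An exponential lower bound for the parity game strategy improvement algorithm as we know it. In: Proc. LICS 2009, pp. 145–156.

[13] *S. Fujishige, T. Kitahara and L. A. Végh*: An update-and-stabilize framework for the minimum-norm-point problem. arXiv:2211.02560.

[14] *B. Gärtner*: A subexponential algorithm for abstract optimization problems. SIAM J. Comput. *24* (1995), 1018–1035.

[15] *G. Kalai*: A subexponential randomized simplex algorithm. In: Proc. STOC 1992, pp. 475–482.

[16] *J. Matoušek, M. Sharir and E. Welzl*: A subexponential bound for linear programming. Algorithmica *16* (1996), 498–516.

[17] *B. T. Polyak*: The conjugate gradient method in extremal problems. USSR Comput. Math. Math. Phys. *9* (1969), no. 4, 94–112.
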